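\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Convergence Rate of the Projected Subgradient Method\\ with Time-varying Step-sizes in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With step-size $R/(L\sqrt s)$, the projected subgradient method is known to have ergodic error at most $3RL/(2\sqrt t)$. We show that in $\R^n$ the best constant in place of $3/2$ is $C_*-\Theta(1/n)$, where $C_*=1.4036\ldots$ is explicit. The same $1/n$ law holds for a general class of weighted averages, so the recently found sharp dimension-free constants can be lowered in every fixed dimension. We also obtain the exact finite-horizon worst case of the weighted mean of the objective values.
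\end{abstract}

\section{Introduction}
We study the problem of finding
\[
x^*\in\argmin_{x\in\mathcal X}f(x)
\]
for a convex function $f$ and a compact convex set $\mathcal X\subset\R^n$. We assume that $\|x-x^*\|\le R$, $\partial f(x)\ne\emptyset$ and $\|g\|\le L$ for all $x\in\mathcal X$ and $g\in\partial f(x)$. Starting from $x_1\in\mathcal X$, the projected subgradient method (PSG) computes
\[
x_{s+1}=\Pi_{\mathcal X}(x_s-\eta_sg_s),\qquad g_s\in\partial f(x_s),
\]
where $\Pi_{\mathcal X}$ is the Euclidean projection. An \emph{instance} consists of $f$, $\mathcal X$, $x_1$ and a choice of the subgradients.

If the horizon $t$ is known, a constant step-size gives the average of the iterates an error of at most $RL/\sqrt t$ \cite{Bubeck,Nesterov}. The standard horizon-free choice is
\begin{equation}\label{size}
\eta_s=\frac{R}{L\sqrt s}.
\end{equation}
For this choice, Zhu, Zhang and Xia \cite{ZZX} proved the ergodic bound $3RL/(2\sqrt t)$, by a telescoping argument of the kind used for regret in \cite{Zinkevich}. A Lipschitz-free version with the same constant is given in \cite{XZZ}.

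The closest later work is \cite{ZZX26}, which tunes both the coefficient in $\eta_s=aR/(L\sqrt s)$ and the averaging weights. There, $a=1/3$ with weights proportional to $s^3$ is shown to have the sharp constant $\approx1.0285$. The choice $a\approx0.3303$ with explicit suffix weights has the sharp constant $\approx1.0261$, which no other coefficient or convex combination improves. These constants are asymptotic in $t$, and their sharpness refers to instances whose dimension may grow with $t$.

We determine the best constant for \eqref{size}, prove it at every horizon, and find the order of its dependence on the dimension. Let
\[
C_*=\frac{29+\sqrt{105}}{32}+\frac38\log\frac{9+\sqrt{105}}{12}=1.4036\ldots.
\]

\begin{theorem}\label{main}
There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$ and $t\ge1$, PSG in $\R^n$ with step-size \eqref{size} satisfies
\[
f\left(\frac{\sum_{s=1}^tx_s}{t}\right)-f(x^*)\le\left(C_*-\frac{c_1}{n}\right)\frac{RL}{\sqrt t}.
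\]
Conversely, for every $n$ and all sufficiently large $t$, there is an instance in $\R^n$ whose error is at least $(C_*-c_2/n)RL/\sqrt t$.
\end{theorem}

Section 2 derives this from two more general results. Theorem \ref{exact} is an exact finite-horizon bound for general step-sizes and weights. Theorem \ref{dim} establishes the $1/n$ law for a class of schemes that includes both of those from \cite{ZZX26} described above.

Several ingredients are borrowed. Moving reference points are due to Zamani and Glineur \cite{ZG}. Their use on a final segment of the run, together with triangular hard instances, appears in \cite{ZZX26}. Beretta et al.\ \cite{BCCP} use alternating, nearly opposite subgradients to bound the last iterate from below in fixed dimension. We also use the trace inequality behind the Welch bound \cite{Welch}, and a Cantor-set map in the spirit of Assouad's embeddings \cite{Assouad}.

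\section{Analysis}
By translation and scaling, we take $x^*=0$, $f(x^*)=0$ and $R=L=1$. Step-sizes are thus measured in units of $R/L$ and errors in units of $RL$. We write $F_s=f(x_s)$.

\subsection{An exact bound at every horizon}
Fix $t\ge2$. Since $\eta_t$ does not affect $x_1,\dots,x_t$, we reset $\eta_t=\eta_{t-1}$ and let $x_{t+1}=x_t-\eta_tg_t$, without projection. Assume that
\begin{equation}\label{ass}
1\ge\eta_1\ge\dots\ge\eta_t>0,\qquad \eta_s\le2\eta_{s+1},\qquad 0\le w_1\le\dots\le w_t,\qquad \sum_{s=1}^tw_s=1.
\end{equation}
Put $W_s=\sum_{i=s}^tw_i$. Starting from $V_{t+1}=0$ and $v_t=\sqrt{w_t/\eta_t}$, define
\begin{equation}\label{rec}
V_s=V_{s+1}+\eta_sv_s,\qquad v_{s-1}=W_s/V_s\qquad(s=t,\dots,1).
\end{equation}

\begin{theorem}\label{exact}
Under \eqref{ass}, we have $v_0\le\dots\le v_t$. For any $1\le m<t$ and $b\in[v_{m-1},v_m]$, PSG satisfies
\[
f\Big(\sum_{s=1}^tw_sx_s\Big)\le\sum_{s=1}^tw_sF_s\le B(m,b):=\frac12\Big(b^2+\sum_{s=1}^m\eta_sw_s+\eta_mV_m(v_m-b)+\sum_{s=m+1}^t\eta_s^2v_s^2\Big).
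\]
Suppose also that $V_1\ge1$. Let $m\ge1$ be the least index with $2v_m\ge\eta_mV_m$, and let $b=\max\{v_{m-1},\eta_mV_m/2\}$. Then $m<t$, and $\sum_sw_sF_s=B(m,b)$ for an instance in $\R^t$.
\end{theorem}

\begin{proof}
\emph{Step 1: the recursion.} We claim that
\begin{equation}\label{facts}
\eta_sv_s\le V_{s+1}\quad(1\le s<t),\qquad (v_s-v_{s-1})V_s=\eta_sv_s^2-w_s\ge0\quad(1\le s\le t).
\end{equation}
The first inequality is an equality at $s=t-1$, because $v_{t-1}=v_t$. For $s<t-1$ it follows from
\[
V_{s+1}^2=\big(V_{s+2}+\eta_{s+1}W_{s+2}/V_{s+2}\big)^2\ge4\eta_{s+1}W_{s+2}\ge\eta_sW_{s+1}.
\]
The identity in \eqref{facts} is immediate from \eqref{rec}. For its sign, note that $\lambda_s=w_s/\eta_s$ is non-decreasing and $v_{t-1}^2=v_t^2=\lambda_t$. If $s<t$ and $v_s\ge\sqrt{\lambda_s}$, then
\[
V_s\big(v_{s-1}-\sqrt{\lambda_s}\big)=\big(v_s-\sqrt{\lambda_s}\big)\big(V_{s+1}-\eta_s\sqrt{\lambda_s}\big)\ge0.
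\]
Backward induction gives $v_s^2\ge\lambda_s$ for all $s\ge1$, proving \eqref{facts}.

\emph{Step 2: the upper bound.} Let $p_s=(x_s-x_{s+1})/\eta_s$, so that $\|p_s\|\le1$. For $z\in\mathcal X$, define
\begin{align}
\Delta_s(z)&=f(z)-F_s+\frac{\|x_s-z\|^2-\|x_{s+1}-z\|^2}{2\eta_s}+\frac{\eta_s}2\nonumber\\
&=f(z)-F_s+\ip{p_s}{x_{s+1}-z}+\frac{\eta_s}{2}\big(1+\|p_s\|^2\big).\label{delta}
\end{align}
The projection and subgradient inequalities give
$\ip{p_s}{x_{s+1}-z}\ge\ip{g_s}{x_{s+1}-z}\ge F_s-f(z)-\eta_s\|p_s\|$. Hence
\begin{equation}\label{slack}
\Delta_s(z)\ge\frac{\eta_s}{2}\big(1-\|p_s\|\big)^2\ge0.
\end{equation}
Set $\beta_m=v_m-b$ and $\beta_i=v_i-v_{i-1}$ for $i>m$. Define
\[
y_s=v_{s-1}x_s-\sum_{i=m}^{s-1}\beta_ix_i\quad(s>m),\qquad
\Gamma=\sum_{s=m+1}^t\eta_sv_s\Big(b\,\Delta_s(0)+\sum_{i=m}^s\beta_i\Delta_s(x_i)\Big)\ge0.
\]
Since $b+\sum_{i=m}^s\beta_i=v_s$, the $s$th term of $\Gamma$ equals
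\[
\eta_sv_s\Big(\sum_{i=m}^s\beta_iF_i-v_sF_s\Big)+\frac{\|y_s\|^2-\|y_{s+1}\|^2+\eta_s^2v_s^2}{2}.
\]
Summing and using \eqref{facts}, we obtain
\begin{equation}\label{tail}
\sum_{s>m}w_sF_s+\Gamma+\frac{\|y_{t+1}\|^2}{2}=\beta_mV_{m+1}F_m+\frac{\|y_{m+1}\|^2}{2}+\frac12\sum_{s>m}\eta_s^2v_s^2.
\end{equation}

For $s\le t$, let $d_s=1-\|x_s\|^2\ge0$. The inequality $\Delta_s(0)\ge0$ reads $2F_s\le(d_{s+1}-d_s)/\eta_s+\eta_s$. With $\pi=(w_m+\beta_mV_{m+1})/\eta_m$, we therefore have
\begin{align*}
2\sum_{s<m}w_sF_s&\le\lambda_md_m+\sum_{s<m}\eta_sw_s,\\
2(w_m+\beta_mV_{m+1})F_m&\le\pi(d_{m+1}-d_m)+\eta_m(w_m+\beta_mV_{m+1}),\\
\|y_{m+1}\|^2&=b^2-v_mb\,d_{m+1}+\beta_mb\,d_m+v_m\beta_m\eta_m^2\|p_m\|^2.
\end{align*}
The first line uses summation by parts, and the third is an expansion of the square. Add the three lines. By \eqref{facts}, the coefficient of $d_m$ is $\beta_m(b-V_{m+1}/\eta_m)\le0$. The coefficient of $d_{m+1}$ is $(v_{m-1}-b)V_m/\eta_m\le0$. Together with \eqref{tail}, this yields
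\begin{equation}\label{key}
\sum_{s=1}^tw_sF_s\le B(m,b)-\Gamma.
\end{equation}
Jensen's inequality completes the upper bound.

\emph{Step 3: an extremal instance.} Take $m$ and $b$ as in the last part of the theorem. We have $m<t$ because $V_{t-1}=2\eta_{t-1}v_{t-1}$ and $\eta_{t-1}\le1$. The number $\phi=b/V_m$ satisfies
\begin{equation}\label{phi}
\eta_m/2\le\phi\le1,\qquad \phi\,(1-\eta_{m-1}^2/2)\le\eta_{m-1}/2\quad\text{if }m>1.
\end{equation}
This is clear if $\phi=\eta_m/2$. Otherwise $\phi=v_{m-1}/V_m$. If $m=1$, this equals $V_1^{-2}\le1$. If $m>1$, the last inequality in \eqref{phi} follows from $2v_{m-1}<\eta_{m-1}V_{m-1}$, and it implies $\phi\le1$.

Let $e_0,\dots,e_{t-1}$ be an orthonormal basis. Put $h_s=v_s/V_{s+1}$ and $x_1=e_0$, and define
\begin{gather*}
q_s=\tfrac12\eta_sx_s\quad(s<m),\qquad q_m=\phi x_m,\qquad q_{s+1}=q_s+\eta_sh_s\sigma_se_s\quad(m\le s<t),\\
\sigma_s=\sqrt{1-\|q_s\|^2},\qquad g_s=q_s-\sigma_se_s,\qquad x_{s+1}=x_s-\eta_sg_s.
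\end{gather*}
Induction, using $\eta_sh_s\le1$, shows that $x_s,q_s\in\spn(e_0,\dots,e_{s-1})$, $\|q_s\|\le1$ and $\|g_s\|=1$, and that $\|x_s\|=1$ for $s\le m$. Since $\eta_{t-1}h_{t-1}=1$, we have $\sigma_t=0$ and $g_t=q_t$.

Write $T_{i,j}=\sum_{i\le l<j}\eta_l$. For $m\le j\le t$,
\begin{equation}\label{coord}
x_j=(1-\phi T_{m,j})x_m+\sum_{i=m}^{j-1}\sigma_i\eta_i(1-h_iT_{i+1,j})e_i.
\end{equation}
All coefficients are nonnegative, because $v$ is non-decreasing and $b\le v_m$. Let $\alpha_i=1-\phi T_{i,j}$, so that $\alpha_{i+1}\in[\phi\eta_i,1]$. As $h_i\ge\phi$ and $\sigma_i^2\le1-\phi^2$, the squared coefficient of $e_i$ is at most
\[
(1-\phi^2)\eta_i^2\alpha_{i+1}^2\le\phi\eta_i(2\alpha_{i+1}-\phi\eta_i)=\alpha_{i+1}^2-\alpha_i^2.
\]
By convexity, this inequality need only be checked at $\alpha_{i+1}=\phi\eta_i$ and $\alpha_{i+1}=1$, where it follows from $\eta_i\le1$ and $\eta_i\le2\phi$, respectively. Telescoping gives $\|x_j\|\le1$.

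Take the unit ball as $\mathcal X$, and let $f(x)=\max\{0,\ip{g_1}{x},\dots,\ip{g_t}{x}\}$. Note that $\ip{g_j}{x_j}=\ip{q_j}{x_j}\ge0$. We check that $\ip{g_i}{x_j}\le\ip{g_j}{x_j}$ for all $i$.
\begin{itemize}
\item Let $i>j$. By \eqref{ass} and \eqref{phi}, the projection of $q_{s+1}$ onto $\spn(e_0,\dots,e_{s-1})$ is $\theta_sq_s$ with $\theta_s\in[0,1]$, and $\theta_s=1$ for $s\ge m$. Thus $\ip{g_i}{x_j}=\theta_j\cdots\theta_{i-1}\ip{g_j}{x_j}$. The inequality follows, with equality if $j\ge m$.
\item Let $m\le i<j$. Then $q_j-g_i$ is a nonnegative combination of $e_i,\dots,e_{j-1}$, and \eqref{coord} applies.
\item Let $i<\min\{m,j\}$. The projection of $x_j$ onto $\spn(e_0,\dots,e_i)$ is a nonnegative multiple of $x_{i+1}$, and $\ip{g_i}{x_{i+1}}=-\eta_i/2<0$.
\end{itemize}
Hence $g_j\in\partial f(x_j)$, and we have a run of PSG. In this run $\|p_s\|=1$ and $\Delta_s(0)=0$ for all $s$, and $\Delta_s(x_i)=0$ for $m\le i\le s$. Also $d_1=\dots=d_m=0$. If $b>v_{m-1}$, then $\phi=\eta_m/2$ and $d_{m+1}=0$. Finally, induction gives $y_s=V_sq_s$ for $m<s\le t$, so $y_{t+1}=0$. Every estimate leading to \eqref{key} is therefore an equality, and $\Gamma=0$.
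\end{proof}

\begin{remark}\label{queried}
The condition $V_1\ge1$ holds whenever $\eta_1\ge1/2$, since $V_1^2\ge4\eta_1W_2\ge2\eta_1$. In particular, it holds for \eqref{size}.

The upper bound uses $\|g\|\le1$ only for the selected subgradients, which is the model of \cite{ZZX26}. In that model, $B(m,b)$ is also the exact worst case of $f(\sum_sw_sx_s)$. Indeed, in Step 3 the vectors $x_1,\dots,x_m$ are linearly independent, so some $q$ in their span has $\ip{q}{x_s}=F_s$ for $s\le m$. By \eqref{coord}, $\ip{q+q_t-q_m}{x_s}=F_s$ for all $s\le t$. Adding this linear form to the maximum makes Jensen's inequality tight.
\end{remark}

\subsection{Dependence on the dimension}
Now let $\eta_s=a/\sqrt s$ with $0<a\le1$. For each $t$, take weights as in \eqref{ass}, and assume that as $t\to\infty$,
\begin{equation}\label{profile}
tw_t=O(1),\qquad t\,w_{\lceil ut\rceil}\to\psi(u)\quad\text{for almost every }u\in(0,1).
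\end{equation}
We may take $\psi$ bounded and non-decreasing, and its integral is $1$. For $0\le r<1$, set
\[
\omega(r)=2r\psi(r^2),\quad W(r)=\int_r^1\omega,\quad U(r)=4a\int_r^1W,\quad h=\frac WU,\quad P=\frac{W^2}{U}.
\]
The function $\omega$ is non-decreasing, and strictly increasing near $1$. Thus $W$ is concave and non-increasing, and
\begin{equation}\label{hP}
\frac1{4a(1-r)}\le h(r)\le\frac1{2a(1-r)},\qquad 2aP(r)=\frac{\int_r^1\omega W}{\int_r^1W}>\omega(r).
\end{equation}
In particular, $P$ is bounded. Since $P'=2h(2aP-\omega)$ almost everywhere, both $P$ and $h=P/W$ are increasing. Let $r_*\in(0,1)$ be the unique root of $2rh(r)=a$, and define
\[
C(a,\psi)=a\int_0^{r_*}\psi(r^2)\,dr+\frac{P(r_*)}2+a^2\int_{r_*}^1\frac{P(r)}r\,dr.
\]
Let $E_{n,t}$ be the supremum of $f(\sum_sw_sx_s)$ over all instances in $\R^n$.

\begin{theorem}\label{dim}
Under \eqref{ass} and \eqref{profile}, there are $c_1,c_2>0$, independent of $n$, such that for all $n\ge1$,
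\[
C(a,\psi)-\frac{c_2}n\le\liminf_{t\to\infty}\sqrt t\,E_{n,t}\le\limsup_{t\to\infty}\sqrt t\,E_{n,t}\le C(a,\psi)-\frac{c_1}n.
\]
\end{theorem}

Below, $r_s=\sqrt{s/t}$. The letters $c,c'$ denote positive constants that depend only on $a$ and the weights, and that may change from line to line.

\begin{proof}[Proof of the upper bound]
Apply \eqref{key} with $m=\lceil r_*^2t\rceil+1$ and $b=v_{m-1}$. By \eqref{facts},
\begin{equation}\label{Bt}
B_t:=B(m,v_{m-1})=\frac12\Big(v_{m-1}^2+\sum_{s<m}\eta_sw_s+\sum_{s\ge m}\eta_s^2v_s^2\Big).
\end{equation}
Squaring \eqref{rec} and summing gives
\begin{equation}\label{Vsq}
V_s^2=\sum_{i=s}^t\big(2\eta_iW_{i+1}+\eta_i^2v_i^2\big).
\end{equation}
Here $v_i^2\le v_t^2=O(t^{-1/2})$. Hence $V_s^2/\sqrt t=U(r_s)+o(1)$ and $\sqrt t\,v_s^2=P(r_s)+o(1)$, uniformly for $r_s$ in compact subsets of $(0,1)$. By dominated convergence, $\sqrt t\,B_t\to C(a,\psi)$. It remains to show that
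\begin{equation}\label{gain}
\Gamma\ge\frac{c}{n\sqrt t}-\frac{c'}t\qquad(t\ge t_0),
\end{equation}
where $t_0$ does not depend on $n$ or on the instance.

Choose a continuity point $r\in(r_*,1)$ of $\omega$. At this point $aP(r)/r>\psi(r^2)$, by \eqref{hP}. Using \eqref{profile} and the monotonicity of the weights, we can find a closed interval $I\subset(r_*,1)$ around $r$ such that, for large $t$,
\[
t\beta_sV_s=t\eta_sv_s^2-tw_s\ge c\qquad\text{for }s\in J:=\{s:r_s\in I\}.
\]
Thus $\beta_s\ge ct^{-5/4}$ and $v_s\ge ct^{-1/4}$ on $J$. Put
\[
T=\sum_{s\in J}\eta_s=\Theta(\sqrt t),\qquad A=\sum_{s\in J}\eta_sp_sp_s^{\mathsf T}.
\]
From \eqref{slack} and $(1-x)^2\ge\frac12-x^2$, we get
\begin{equation}\label{G1}
\Gamma\ge\frac12\sum_{s\in J}\eta_s^2v_s^2(1-\|p_s\|)^2\ge\frac ct\Big(\frac T2-\tr A\Big).
\end{equation}
Next, let $i<s$ belong to $J$. A sum of two nonnegative numbers is at least the modulus of their difference, so \eqref{delta} and $|\ip{p_s}{p_i}|\le1$ give
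\[
\Delta_s(x_i)+\Delta_s(x_{i+1})\ge\big|F_{i+1}-F_i+\eta_i\ip{p_s}{p_i}\big|\ge(F_{i+1}-F_i)\ip{p_s}{p_i}+\eta_i\ip{p_s}{p_i}^2.
\]
Multiply by $\eta_s$ and sum over these pairs. We have $|F_{i+1}-F_i|\le\eta_i$. Also, $\sum_{s\in J,\,s>i}\eta_sp_s$ is a difference of two iterates and has norm at most $2$. The first terms on the right therefore sum to at least $-2T$. The second terms sum to at least $(\|A\|_F^2-T)/2$. Since $\|A\|_F^2\ge(\tr A)^2/n$, the definition of $\Gamma$ yields
\begin{equation}\label{G2}
\Gamma\ge ct^{-3/2}\Big(\frac{(\tr A)^2}{2n}-3T\Big).
\end{equation}
Using \eqref{G1} if $\tr A\le T/4$, and \eqref{G2} otherwise, proves \eqref{gain}.
\end{proof}

\begin{proof}[Proof of the lower bound]
We build a curve in $\R^N$ that imitates \eqref{coord}. We then make PSG follow it while oscillating in $O(N)$ further coordinates. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are independent of $N\ge2$, and inequalities between vectors are coordinatewise.

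\emph{Step 1: the curve.} Consider the mesh
\[
\rho_j=1-(1-r_*)(1-j/N)^2\quad(0\le j\le N),\qquad I_j=[\rho_j,\rho_{j+1}),\qquad\delta_j=\rho_{j+1}-\rho_j.
\]
It satisfies $\delta_j=O(1/N)$, $1\le\delta_j/\delta_{j+1}\le3$ and $\delta_j^2/(1-\rho_j)=O(N^{-2})$. For $0\le j\le N-2$, let $H_j$ be the piecewise linear hat function supported on $[\rho_j,\rho_{j+2}]$ with peak $H_j(\rho_{j+1})=1$. Then $\sum_jH_j\le1$. Set
\[
Z_j(r)=\Big(\frac{2a^2}{\rho_{j+2}}\int_0^rH_j\Big)^{1/2},\qquad \mu_j=Z_j(1)=a\Big(\frac{\rho_{j+2}-\rho_j}{\rho_{j+2}}\Big)^{1/2}.
\]
The function $Z_j$ is affine on $I_j$, concave on $I_{j+1}$ and constant afterwards. It is $C^1$ on $(\rho_j,1)$, hence concave on $[\rho_j,1]$.

Let $\phi=h(r_*)=a/(2r_*)$. Define $q\in\R^N$ and $X(r)\in\R^N$, with coordinates indexed by $*,0,\dots,N-2$, by
\begin{align*}
q_*&=\phi,& X_*(r)&=1-2a\phi\,(r-r_*)_+,\\
q_j&=\mu_jh(\rho_j),& X_j(r)&=Z_j(r)-2aq_j\,(r-\rho_j)_+.
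\end{align*}
Let $\nu=2q+X'/a$, using right derivatives. We claim the following.
\begin{enumerate}
\item[(a)] $X\ge0$, $\nu\ge0$ and $\ip{\nu(r)}{X(r)}\le a/r$.
\item[(b)] $\nu=2q$ on $[0,r_*)$. On each $I_j$, the function $\nu$ is Lipschitz and $|\ip{\nu(r)-\nu(r')}{X(r)}|\le K|r-r'|/\delta_j$, with $K$ independent of $N$.
\item[(c)] $\|X\|\le\Lambda$ for some $\Lambda>1$ with $\Lambda=1+O(1/N)$.
\item[(d)] $\int_{r_*}^1\ip qX\,\omega\,dr\ge\frac12P(r_*)+a^2\int_{r_*}^1P(r)\,dr/r-O(1/N)$.
\end{enumerate}

For (a), \eqref{hP} gives $X_*\ge0$. For $r\ge\rho_j$, concavity and \eqref{hP} give
\[
Z_j(r)\ge\mu_j\frac{r-\rho_j}{1-\rho_j}\ge2aq_j(r-\rho_j),
\]
so $X_j\ge0$. The coordinate $\nu_j$ equals $2q_j$ before $\rho_j$, where $X_j=0$, and equals $Z_j'/a\ge0$ afterwards. Similarly, $\nu_*$ equals $2\phi$ before $r_*$ and $0$ afterwards. Thus $\ip\nu X=2\phi\le a/r$ for $r<r_*$. For $r\ge r_*$,
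\[
\ip\nu X\le\sum_j\frac{Z_j'Z_j}a=\sum_j\frac{aH_j}{\rho_{j+2}}\le\frac ar.
\]

For (b), $\nu$ is constant on $I_0$. On $I_j$ with $j\ge1$, only $\nu_{j-1}$ varies. There $Z=Z_{j-1}$ satisfies $Z=\Theta(\delta_j^{1/2})$, $(Z^2)'=O(1)$ and $(Z^2)''=O(1/\delta_j)$. Hence $Z''=O(\delta_j^{-3/2})$, and (b) follows from $0\le X_{j-1}\le Z$.

For (c), we may assume $r\ge r_*$. If $\rho_{j+2}\le r$, then $X_j/\mu_j=1-2ah(\rho_j)(r-\rho_j)\in[0,1]$. Using $h(\rho_j)\ge\phi$ and $2a^2/\rho_{j+2}\le4a\phi$, we get
\[
X_j(r)^2\le\mu_j^2\big(1-2a\phi(r-\rho_j)\big)\le\int_{r_*}^r4a\phi\,H_j(\rho)\big(1-2a\phi(r-\rho)\big)\,d\rho.
\]
The sum over these $j$ is at most $1-X_*(r)^2$. At most two other $X_j(r)$ are nonzero, and their squares are $O(1/N)$.

For (d), use $2a\int_\rho^1(r-\rho)\omega(r)\,dr=U(\rho)/2$. The coordinate $*$ contributes $\phi W(r_*)-\phi^2U(r_*)/2=P(r_*)/2$. The coordinate $j$ contributes at least
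\[
\mu_j^2\Big(h(\rho_j)W(\rho_{j+2})-\tfrac12h(\rho_j)^2U(\rho_j)\Big)=\tfrac12\mu_j^2P(\rho_j)-O\Big(\frac{\delta_j^2}{1-\rho_j}\Big).
\]
The errors sum to $O(1/N)$. Since $P$ is bounded and monotone, the main terms sum to $a^2\int_{r_*}^1P(r)\,dr/r+O(1/N)$.

\emph{Step 2: the directions of oscillation.} There are unit vectors $e(\theta)\in\R^5_+$, for $\theta\in[0,1)$, such that
\begin{equation}\label{snow}
1-\ip{e(\theta)}{e(\theta')}\ge|\theta-\theta'|/72.
\end{equation}
To see this, identify the base-$16$ digits of $\theta$ with vectors $b_1,b_2,\ldots\in\{0,1\}^4$. Put $\zeta(\theta)=\sum_i4^{-i}b_i$ and $e=(\zeta,\sqrt{1-\|\zeta\|^2})$. If $\theta$ and $\theta'$ first differ in digit $i$, then $|\theta-\theta'|\le16^{1-i}$ and $\|e(\theta)-e(\theta')\|\ge\frac23\,4^{-i}$. This gives \eqref{snow}.

Split each $I_j$ into $M=\lceil72(K+1)/a\rceil$ equal half-open cells. Give each cell five coordinates of its own. Give $[0,r_*)$ two further coordinates, with basis vectors $\bar e$ and $\bar e'$. Together with the coordinates of $X$, the dimension is $(5M+1)N+2$.

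\emph{Step 3: the run.} Fix $N$ and let $t\to\infty$. Let $S$ be the set of even $s$ with $\sqrt t\le s<t$. Put $\nu_s=\nu(r_s)$ for $s\in S$, and $\nu_s=0$ otherwise; from now on, subscripts on $\nu$ denote time. Define
\[
\xi_1=X(0)+\varepsilon_t\mathbf 1,\qquad \xi_{s+1}=\xi_s-\eta_s(q-\nu_s)/\sqrt t.
\]
These are Riemann sums for $X'=-2a(q-\nu/2)$, and $\nu$ is bounded and piecewise Lipschitz. Since $X\ge0$, we can choose $\varepsilon_t\to0$ so that $\xi_s\ge0$ and $\xi_s=X(r_s)+o(1)$, uniformly in $s\le t$. By (a) and $\Lambda>1$, for large $t$ we have
\[
D_s:=\Lambda^2a/r_s-\ip{\nu_s}{\xi_s}\in(0,\Lambda^2a/r_s]\qquad(s\in S).
\]
Put $D_s=0$ for $s\notin S$.

For $s\in S$, choose a unit vector $e_s\ge0$ as follows. If $r_s<r_*$, take $e_s\in\spn(\bar e,\bar e')$ with $\ip{\bar e}{e_s}=r_sD_s/(\Lambda^2a)$. Otherwise take $e_s=e(\theta)$ in the coordinates of the cell containing $r_s$, where $\theta$ is the relative position of $r_s$ in that cell. Define
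\[
x_s=\begin{cases}(\xi_s,\ \Lambda\eta_se_s),&s\in S,\\(\xi_s,\ 0),&s\notin S,\end{cases}\qquad g_s=\frac{x_s-x_{s+1}}{\eta_s},\qquad \bar g=\Big(\frac q{\sqrt t},\ \Lambda\bar e\Big).
\]
The first block of $g_s$ is $(q-\nu_s)/\sqrt t$. Its second block is $\Lambda e_s$ if $s\in S$, and is nonpositive otherwise. Let
\[
f(x)=\max\{0,\ip{\bar g}x,\ip{g_1}x,\dots,\ip{g_t}x\}.
\]

We show that $g_s\in\partial f(x_s)$. Write $D_{is}=\sqrt t\ip{g_i}{x_s}-\ip q{\xi_s}$, so that $D_{ss}=D_s\ge0$. If $i\notin S$ or $s\notin S$, the signs of the coordinates give $D_{is}\le0$. If $i,s\in S$, then
\[
D_{is}=\Lambda^2a\ip{e_i}{e_s}/r_s-\ip{\nu_i}{\xi_s}.
\]
If $r_i,r_s<r_*$, then $\nu_i=\nu_s$ and $D_{is}\le D_s$. If $r_i$ and $r_s$ lie in the same cell of $I_j$, then (b) and \eqref{snow} give, for large $t$,
\[
D_s-D_{is}\ge a\big(1-\ip{e_i}{e_s}\big)-\ip{\nu_s-\nu_i}{\xi_s}\ge\Big(\frac{aM}{72}-K-o(1)\Big)\frac{|r_s-r_i|}{\delta_j}\ge0.
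\]
In all remaining cases $e_i\perp e_s$, so $D_{is}\le0$. Moreover, $\sqrt t\ip{\bar g}{x_s}-\ip q{\xi_s}$ equals $D_s$ if $r_s<r_*$, and $0$ otherwise. Since $\ip q{\xi_s}\ge0$, the form $\ip{g_s}{\cdot}$ attains the maximum at $x_s$, as required.

\emph{Step 4: the error.} Evaluating $\bar g$ at the weighted average gives
\[
\sqrt t\,f\Big(\sum_sw_sx_s\Big)\ge\sum_sw_s\ip q{\xi_s}+\sum_{s\in S,\ r_s<r_*}w_sD_s.
\]
For $r_s<r_*$, we have $\ip q{\xi_s}=\phi+o(1)$, and $D_s\ge a/r_s-2\phi-o(1)$ if $s\in S$. Because the weights are monotone and $O(1/t)$, the even indices asymptotically carry half of the weight of any interval. By (d), the lower limit of the right-hand side is therefore at least
\[
\int_0^{r_*}\frac a{2r}\,\omega\,dr+\int_{r_*}^1\ip qX\,\omega\,dr\ge C(a,\psi)-O(1/N).
\]
By (c), and since $\eta_s\le t^{-1/4}$ on $S$, the vectors $x_s$, $g_s$ ($s\le t$) and $\bar g$ have norms at most some $\Lambda_t=\Lambda+o(1)$. Divide them all by $\Lambda_t$. This gives a run of PSG with the same step-sizes on the unit ball, for a $1$-Lipschitz function minimized at $0$. The error is divided by $\Lambda_t^2=1+O(1/N)+o(1)$.

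For large $n$, take $N=\lfloor(n-2)/(5M+1)\rfloor$ and pad with zero coordinates. The finitely many remaining $n$ are covered by enlarging $c_2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
For $a=1$ and $w_s=1/t$, we have
\[
W(r)=1-r^2,\qquad U(r)=\tfrac43(1-r)^2(2+r),\qquad P(r)=\frac{3(1+r)^2}{4(2+r)}.
\]
The equation $2rh(r)=1$ becomes $5r^2+5r=4$, so $r_*=(\sqrt{105}-5)/10$. Then
\[
C(1,1)=r_*+\frac{P(r_*)}2+\frac34(1-r_*)+\frac38\log\frac{2+r_*}{3r_*}=C_*.
\]
The converse statement follows from Theorem \ref{dim}, after enlarging $c_2$. It remains to prove the upper bound for every $t$.

For $t\le25$, summing $\Delta_s(0)\ge0$ with the original step-sizes \eqref{size} gives the bound of \cite[Theorem 2 with $k=0$]{ZZX}:
\[
E_{n,t}\le\frac{\sqrt t+\sum_{s\le t}s^{-1/2}}{2t}\le\frac{3\sqrt t-1}{2t}\le\frac{1.4}{\sqrt t}.
\]

Now let $t\ge26$, $\ell=\lceil r_*^2t\rceil$ and $\gamma=1+1/(2\ell)$, so that $2\le\ell\le t-2$. For $\ell\le s<t$, \eqref{Vsq} and \eqref{facts} give
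\[
tV_{s+1}^2\ge\sum_{i=s+1}^t\frac{2(t-i)+1}{\sqrt i}\ge\frac1\gamma\int_s^t\frac{2(t-u)}{\sqrt u}\,du=\frac{t^{3/2}U(r_s)}\gamma.
\]
Hence $\sqrt t\,v_s^2\le\gamma P(r_s)$. For the last index, $\sqrt t\,\eta_t^2v_t^2=1/\sqrt{t(t-1)}\le\gamma P(1)/t$, where $P(1)=1$.

Since $P(r)/r^2$ is decreasing, so is $G(r)=P(r)+2\int_r^1P(\rho)\,d\rho/\rho$, and
\[
P(r_\ell)+\sum_{s=\ell+1}^t\frac{P(r_s)}s\le G(r_\ell)\le G(r_*)=2C_*-2r_*.
\]
Also, $\sum_{s\le\ell}s^{-1/2}\le2\sqrt\ell-1.1\le2r_*\sqrt t+1/(r_*\sqrt t)-1.1$. Substituting into \eqref{Bt} and using $C_*/r_*^2<5.2$, we obtain
\begin{align*}
2\sqrt t\,B_t&\le2r_*+\frac1{r_*t}-\frac{1.1}{\sqrt t}+\Big(1+\frac1{2r_*^2t}\Big)(2C_*-2r_*)\\
&=2C_*-\frac{1.1}{\sqrt t}+\frac{C_*}{r_*^2t}\le2C_*-\frac{0.08}{\sqrt t}.
\end{align*}
Take $c$, $c'$ and $t_0\ge26$ from \eqref{gain}, and let $\kappa=\min\{1,0.04/c'\}$. Since $\Gamma\ge\kappa\Gamma$, \eqref{key} gives, for $t\ge t_0$,
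\[
\sqrt t\,E_{n,t}\le C_*-\frac{0.04}{\sqrt t}-\kappa\Big(\frac cn-\frac{c'}{\sqrt t}\Big)\le C_*-\frac{\kappa c}n.
\]
For $t<t_0$, we have $\sqrt t\,E_{n,t}\le\max\{1.4,\ C_*-0.04/\sqrt{t_0}\}$, which is an absolute constant smaller than $C_*$. A sufficiently small $c_1>0$ covers both cases. \qed

\begin{remark}
Theorems \ref{exact} and \ref{dim} apply to the ``weak ergodic'' weights $w_s\propto s^{k/2}$ of \cite{ZZX} for every $k\ge0$, and to averages over a fixed final fraction of the run.
\end{remark}

\begin{remark}
The cubic weights with $a=1/3$ and the suffix weights with $a\approx0.3303$ from \cite[Theorems 2.4 and 2.2]{ZZX26} satisfy \eqref{ass} and \eqref{profile}. By Remark \ref{queried}, the limit $\sqrt t\,B_t\to C(a,\psi)$ and the lower bound in Theorem \ref{dim}, the number $C(a,\psi)$ is the sharp dimension-free constant in the model of that paper. It therefore equals the constant found there, approximately $1.0285$ and $1.0261$, respectively. In $\R^n$, Theorem \ref{dim} lowers each of them by $\Theta(1/n)$. In particular, the constant $\approx1.0261$, which is optimal over all coefficients and all convex combinations in unrestricted dimension, is beaten in every fixed dimension.
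\end{remark}

\begin{remark}
By Theorem \ref{dim}, a dimension of order $1/\varepsilon$ is necessary and sufficient to come within $\varepsilon$ of the dimension-free constant on arbitrarily long runs. We have not optimized $c_1$ and $c_2$, and we do not determine the exact coefficient of $1/n$.
\end{remark}

\begin{thebibliography}{10}
\bibitem{Assouad} P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111, 429--448 (1983).
\bibitem{BCCP} G.~Beretta, T.~Cesari, R.~Colomboni, A.~Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980 (2026).
\bibitem{Bubeck} S.~Bubeck. Convex optimization: algorithms and complexity. \emph{Found. Trends Mach. Learn.} 8(3--4), 231--357 (2015).
\bibitem{Nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer (2018).
\bibitem{Welch} L.~R.~Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20(3), 397--399 (1974).
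\bibitem{XZZ} Y.~Xia, Y.~Zhang, Z.~Zhu. Lipschitz-free projected subgradient method with time-varying step-size. arXiv:2410.22336 (2024).
\bibitem{ZG} M.~Zamani, F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023).
\bibitem{ZZX} Z.~Zhu, Y.~Zhang, Y.~Xia. Convergence rate of projected subgradient method with time-varying step-sizes. \emph{Optim. Lett.} 19(5), 1027--1031 (2025). arXiv:2402.10221.
\bibitem{ZZX26} Z.~Zhu, Y.~Zhang, Y.~Xia. Minimax strong duality and sharp convex-hull limits for the projected subgradient method. arXiv:2611.36204 (2026).
\bibitem{Zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{Proc. ICML}, 928--936 (2003).
\end{thebibliography}

\end{document}
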